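# Nearly Tight Lower Bounds for Information Gathering and Group TSP in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Informative observation sites can be chosen greedily, and Euclidean tours can be approximated arbitrarily well. It is therefore natural to expect that robots in an obstacle-free plane can be near-optimal in both information and travel. We show that this fails unless NP has randomised quasi-polynomial-time algorithms. For coverage objectives on $N$ sites and any fixed team size, no polynomial-time planner can guarantee a constant fraction of the optimal information, even if it may exceed the travel budget by a factor $\log^{1-\varepsilon}N$. Under the same assumption, group TSP and group Steiner tree with finite groups in the Euclidean plane cannot be approximated within $\log^{2-\varepsilon}N$. Both exponents match the algorithms known for general metrics. For planners limited to quasi-polynomially many evaluations of the objective, we prove an unconditional bound of $\Omega(\log N/\log\log N)$, even for translation-invariant submodular objectives.

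## 1 Introduction

A robot team that monitors a large area is judged by how much it learns and how long it takes. Each criterion is well understood separately. Greedy selection obtains a fraction $1-1/e$ of the best value of a monotone submodular objective [Nemhauser *et al.*, 1978]. Once the sites are fixed, a planar tour within $1+\varepsilon$ of the shortest can be found in polynomial time [Arora, 1998].

Patten, Fitch and Sukkarieh [Patten *et al.*, 2013] combine these ideas. Their robots divide a planar workspace into equitable regions, select sites greedily and tour them. Their time bound depends on the area of the workspace and is not compared with the fastest possible mission. They ask whether their method can be extended to achieve the time-optimality that partitioning provides in dynamic vehicle routing.

Existing lower bounds leave room for such a result, or something close to it. The polylogarithmic bounds for joint selection and routing use trees of large degree, whose metrics are very far from planar Euclidean ones. For additive rewards, planar geometry does help and yields an approximation scheme [Chen and Har-Peled, 2008].

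In this paper we show that for submodular rewards it gives almost no help in the worst case. Unless NP has randomised quasi-polynomial-time algorithms, the following hold for every $\varepsilon>0$.

- For coverage objectives and any fixed team size, no efficient planner keeps the product of its information loss and its travel overrun below $\log^{1-\varepsilon}N$ (Theorem 2).
- The shortest tour or tree that meets each of a given family of finite planar sets cannot be efficiently approximated within $\log^{2-\varepsilon}N$ (Theorem 2).
- The first bound also holds for the mutual information of a Gaussian field, given an arbitrary covariance matrix and a limit on the number of observations (Theorem 3).

Finally, we remove the complexity assumption for planners that access the objective through quasi-polynomially many evaluations. The loss is then $\Omega(\log N/\log\log N)$, even for translation-invariant objectives (Theorem 4). In the coverage and translation-invariant instances, the fast plan that the planner misses uses an equal-area partition that is known in advance.

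## 2 Related Work

Maximising a submodular function along a path of bounded length is called submodular orienteering. Recursive greedy algorithms achieve ratio $O(\log N/\log\log N)$ in quasi-polynomial time [Chekuri and Pál, 2005; Ghuge and Nagarajan, 2020]. Belgi and Nutov [2026] recently obtained $O(\log N)$ in polynomial time. Improving a bound of Hajiaghayi and Yun, they also obtained $O(\log\min\{N,g\}\log g)$ for group Steiner tree with $g$ groups. Sequential allocation extends orienteering guarantees to teams at a constant-factor cost [Singh *et al.*, 2009]. These results show that our exponents 1 and 2 are optimal.

Halperin and Krauthgamer [2003] proved $\log^{2-\varepsilon}$ hardness for group Steiner tree on trees. Stronger assumptions give sharper bounds for that problem [Grandoni *et al.*, 2019] and for submodular orienteering on graphs [Chekuri *et al.*, 2026]. In the Euclidean plane, Safra and Schwartz [2006] ruled out every constant ratio for group TSP and group Steiner tree. To our knowledge, no superlogarithmic lower bound was known in any fixed dimension.

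Our reduction builds on the recursive composition of Label Cover with random groups due to Halperin and Krauthgamer. It also uses the complementary-set gadget of Lund and Yannakakis [1994]. The new ingredient is a planar layout that preserves the gap without embedding the tree metric, which we analyse by a change of measure. Theorem 4 follows the indistinguishability method of [Mirrokni *et al.*, 2008; Vondrák, 2013]. Its additional difficulty is that the overlapping translates of a hidden path must be concealed simultaneously.

## 3 Problem Statement

The workspace is $Q=[0,1]^2$ and contains $N$ sensing sites. An *objective* is a monotone submodular function $F$ on sets of sites, with $F(\emptyset)=0$.

A *plan* for $m$ robots consists of $m$ paths with freely chosen starting points, together with a set $S$ of observed sites on these paths. Its *travel* is the length of its longest path, and its *total length* is the sum of the path lengths. A plan is *equitable* if the robots stay in $m$ separate vertical strips of width $1/m$ and make equally many observations.

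Given $K$ and $L$, let $\mathrm{OPT}$ be the best value of a plan with at most $K$ observations and travel at most $L$. For $\alpha\le1\le\rho$, an *$(\alpha,\rho)$-planner* returns, with probability at least $2/3$, a plan satisfying

$$|S|\le K,\qquad F(S)\ge\alpha\,\mathrm{OPT},\qquad \text{travel}\le\rho L. \tag{1}$$

We bound the combined loss $\rho/\alpha$. Except in Theorem 3, our bounds hold even if the planner may violate $|S|\le K$.

A *coverage objective* is given by nonempty sets of sites $A_1,\dots,A_g$:

$$F(S)=\frac1g\,\bigl|\{i:A_i\cap S\ne\emptyset\}\bigr|. \tag{2}$$

This is the probability of detecting a target with $g$ equally likely states, where state $i$ is detectable from the sites in $A_i$. *Group TSP* asks for the shortest closed tour that meets every $A_i$. *Group Steiner tree* asks for the shortest tree that does so.

## 4 Information Gathering on a Grid

Fix integers $B\ge\max\{m,2\}$ and $h\ge2$. Divide $[0,1)^2$ recursively into half-open squares, so that a square of depth $j$ has side $B^{-j}$. Its $B^2$ children are indexed by a column $c$ and a row $a$, both in $\{0,\dots,B-1\}$. Our constructions use two geometric facts. The first is that a short plan meets few squares at every depth.

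**Lemma 1.** *Let $S$ be observed by a plan of total length at most $D$, where $D\ge1$. The number $n_j$ of depth-$j$ squares that meet $S$ satisfies*

$$n_j\le 8DB^j. \tag{3}$$

*The same holds for every translate of $S$ modulo 1.*

*Proof.* The case $j=0$ is immediate. For $j\ge1$, cut the paths into at most $DB^j+m\le2DB^j$ pieces of length at most $B^{-j}$. Each piece meets at most four squares of any translated grid of that side. Reduction modulo 1 can only identify squares. □

The second fact is that a short plan can follow prescribed rows at every depth, provided that the prescription changes rarely. For $\sigma:\{0,\dots,B-1\}\to\{0,\dots,r-1\}$, define

$$Z_\sigma=\left\{\left(\sum_{j=1}^h c_jB^{-j},\ \sum_{j=1}^h\sigma(c_j)B^{-j}\right):0\le c_1,\dots,c_h<B\right\}. \tag{4}$$

**Lemma 2.** *Let $w=rh$ and suppose that $mw$ divides $B$. If $\sigma$ is constant on each block $\{kw,\dots,kw+w-1\}$, then an equitable plan with travel at most $2/m$ observes the $B^h$ points of $Z_\sigma$.*

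*Proof.* Each strip contains $B^h/m$ of the points. Visit them from left to right, which requires horizontal movement at most $1/m$. Within a strip, the $j$th term of the vertical coordinate changes at most $B^j/(mw)$ times, each time by at most $rB^{-j}$. Summing over $j$ bounds the vertical movement by $hr/(mw)=1/m$. □

Both analyses also use the weights $\omega_j=(1-j/h)^2$ and $\lambda_j=1-\omega_{j+1}/\omega_j$ for $j<h$. Since $0\le\lambda_j\le\min\{1,2/(h-j)\}$,

$$\omega_0=1,\qquad\omega_h=0,\qquad\omega_j\lambda_j^2\le4/h^2. \tag{5}$$

## 5 Planar Reduction

A *Label Cover* instance is a bipartite graph $(U,V,E)$ with a map $\pi_e$ from $\{0,\dots,r-1\}$ to itself on each edge. A labelling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. We use the following consequence of the PCP and parallel repetition theorems [Arora *et al.*, 1998; Raz, 1998], in the regular form of [Feige, 1998].

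> From a 3-CNF formula with $n\ge2$ clauses and a number $0<\delta\le1/2$, one can construct in time $n^{O(\log(1/\delta))}$ a Label Cover instance with $r=\delta^{-O(1)}$, in which vertices on the same side have equal degree. If the formula is satisfiable, some labelling satisfies every edge. Otherwise no labelling satisfies more than a fraction $\delta$ of the edges.

The reduction is given in Alg. 1. Inside each square, columns represent vertices and rows represent labels. Each vertex owns a long run of columns. Changing label between runs is therefore cheap, while every additional child visited still counts towards (3). We call a square a *node* if all the row indices leading to it are less than $r$.

**Algorithm 1** BuildInstance

**INPUT:** a formula, $h$, $m$

1. Construct the Label Cover instance with $\delta=h^{-24}$.
2. Set $w=rh$ and $B=2mw|U||V|$.
3. Split the first $B/2$ columns into equal runs, one owned by each vertex of $U$. Split the remaining columns in the same way among $V$.
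4. Take as sites the lower left corners of the $N=(Br)^h$ nodes of depth $h$.
5. Return $g=N^3$ independent outputs $A_1,\dots,A_g$ of DrawSet.

**Algorithm 2** DrawSet

1. Independently at each node of depth less than $h$:
   - Draw a uniform edge $e=(u,v)$, a uniform column $c$ owned by $u$, and a uniform column $c'$ owned by $v$.
   - Draw independent fair bits $b(0),\dots,b(r-1)$.
   - Among the children with $a<r$, *select* each $(c,a)$ with $b(\pi_e(a))=0$ and each $(c',a)$ with $b(a)=1$.
2. Return the set $A$ of sites reached from the root through selected children.

Every node selects either $(c,0)$ or $(c',\pi_e(0))$, so $A$ is nonempty. By regularity, a node draws any given column with probability $2/B$.

**Theorem 1** (Gap of the Planar Reduction)**.** *Let the formula have $n$ clauses, with $n$ sufficiently large, and let $h\ge\ln n$ and $m\le n$. Let $F$ be the coverage objective produced by Alg. 1.*

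*(a) If the formula is satisfiable, an equitable plan with $B^h$ observations and travel at most $2/m$ observes exactly one site of each $A_i$.*

*(b) Otherwise, with probability at least $1-e^{-N}$, every plan of total length at most $D$, for every $1\le D\le h^4$, satisfies*

$$F(S)\le1-e^{-100D/h}+\frac1N. \tag{6}$$

*Proof.* For (a), take a labelling that satisfies every edge, and let $\sigma(c)$ be the label of the owner of column $c$. Every run has length divisible by $w$, so Lemma 2 applies. At each node we have $\pi_e(\sigma(c))=\sigma(c')$, so exactly one of $(c,\sigma(c))$ and $(c',\sigma(c'))$ is selected. Descending from the root gives $|A\cap Z_\sigma|=1$.

For (b), fix a nonempty set $S$ observed by a plan of total length at most $D$. Let $P$ be the law of the random choices in DrawSet. We first prove

$$P(A\cap S=\emptyset)\ge e^{-100D/h}. \tag{7}$$

*Consistent draws are rare.* Call a node *used* if it contains a site of $S$. For a used node $z$ of depth less than $h$, let $k_z$ be its number of used children. Let $\Lambda_z(c)$ be the list of rows of its used children in column $c$. Call the draw $(e,c,c')$ *consistent* if

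$$\pi_e(\Lambda_z(c))\cap\Lambda_z(c')\ne\emptyset.$$

At most $k_z/h^8$ columns have lists longer than $h^8$. The probability of drawing one of them is at most $2k_z/(Bh^8)$.

Let $\xi$ be the probability that the draw is consistent and both lists have size at most $h^8$. Label each vertex independently by choosing one of its columns uniformly and then a uniform member of that column's list. Use an arbitrary label if the list is empty. The expected fraction of satisfied edges is at least $\xi h^{-16}$, so $\xi\le\delta h^{16}=h^{-8}$. Hence

$$P(\text{the draw at }z\text{ is consistent})\le h^{-8}(1+2k_z/B). \tag{8}$$

*A law that avoids $S$.* We define a second law $\tilde P$ from the root downwards, marking some nodes as *live*. The root is live. A child is live if it is used and selected, and its parent is live with an inconsistent draw.

All choices are made as under $P$, except for certain bits at a live node $z$ whose draw is inconsistent. If $z$ has depth $j$, then independently:

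- each bit indexed by $\pi_e(\Lambda_z(c))$ equals 0 with probability $(1-\lambda_j)/2$;
- each bit indexed by $\Lambda_z(c')$ equals 1 with probability $(1-\lambda_j)/2$.

Inconsistency means that these two index sets are disjoint, so $\tilde P$ is well defined.

Given that $z$ is live, a particular used child is live with probability at most $(2/B)(1-\lambda_j)/2$. Therefore every used node of depth $j$ satisfies

$$\tilde P(z\text{ is live})\le\omega_jB^{-j}. \tag{9}$$

In particular, almost surely no node of depth $h$ is live. If $A$ meets $S$, there is a chain of used and selected nodes from the root to depth $h$. The last live node on this chain must have a consistent draw. The draw at a node is independent of whether that node is live, so (3), (8) and (9) give

$$\zeta:=\tilde P(A\cap S\ne\emptyset)\le\sum_{j<h}B^{-j}h^{-8}\left(n_j+\frac{2n_{j+1}}B\right)\le24Dh^{-7}\le h^{-2}. \tag{10}$$

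*Comparing the laws.* A bit altered at depth $j$ has relative entropy at most $\lambda_j^2$ with respect to a fair bit, since $\lambda_j^2$ is its $\chi^2$-divergence. At a live node $z$, the expected number of altered bits is at most $2k_z/B$. The chain rule, together with (3), (5) and (9), gives

$$\mathrm{KL}(\tilde P\,\|\,P)\le\sum_{j<h}\omega_jB^{-j}\lambda_j^2\,\frac{2n_{j+1}}B\le\frac{64D}h. \tag{11}$$

Apply the data-processing inequality to the event $A\cap S=\emptyset$. The binary entropy of $\zeta$ is at most $2\sqrt\zeta$, so

$$\mathrm{KL}(\tilde P\,\|\,P)\ge(1-\zeta)\ln\frac1{P(A\cap S=\emptyset)}-2\sqrt\zeta.$$

By (10) and (11), the logarithm is at most $(64D+2)/(h(1-h^{-2}))\le100D/h$. This proves (7).

*Sampling the sets.* Fix any set $S$ of sites. By Hoeffding's inequality, $F(S)$ exceeds $P(A\cap S\ne\emptyset)+1/N$ with probability at most $e^{-2g/N^2}=e^{-2N}$. A union bound over the $2^N$ choices of $S$ proves (b). □

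### 5.1 Analysis

Since $r=h^{O(1)}$ and $|U|,|V|\le n^{O(\log h)}$, we have

$$h\le\ln N=O(h\log h\log n), \tag{12}$$

and Alg. 1 runs in time $\exp(O(h\log h\log n))$. Because $1/N\le1/h$, the conclusion of Theorem 1(b) implies

$$F(S)\le101D/h\qquad\text{for all }D\ge1. \tag{13}$$

For $D>h^4$ this holds trivially. We use two choices of $h$.

First, fix $0<\varepsilon<1$ and let $h=\lceil(\ln n)^{4/\varepsilon}\rceil$. The reduction is quasi-polynomial in $n$. For large $n$, (12) gives $\ln N\le h^{1+\varepsilon/2}$, and so

$$h\ge(\ln N)^{1-\varepsilon/2}. \tag{14}$$

Second, let $h=\lceil n^\gamma\rceil$ for a fixed $\gamma>0$. Then $\ln N=O(h\log^2h)$, and so

$$h=\Omega\bigl(\ln N/(\ln\ln N)^2\bigr). \tag{15}$$

Given an algorithm that is quasi-polynomial in $N$, we can choose $\gamma$ so that the reduction and the algorithm together take time $\exp(O(n^{1/4}))$. The number of distinct clauses is at most cubic in the number of variables. This time is therefore subexponential in the number of variables. The randomised Exponential Time Hypothesis states that 3-SAT has no such bounded-error algorithm.

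### 5.2 Relation to Dynamic Vehicle Routing

In heavily loaded dynamic vehicle routing, equitable partitions turn efficient single-vehicle policies into team policies within a constant factor of optimal [Pavone *et al.*, 2011]. Theorem 1 identifies an obstacle to an analogous result for information gathering. In case (a), equal strips already support a fast plan that collects all the information. The hard part is choosing sites within the strips.

Observation times do not remove this obstacle. Suppose that robots move at speed $v$ and spend time $s>0$ per observation. Scale $Q$ to side $vsK$, where $K=B^h$. The plan in (a) then finishes within time $3sK/m$. In case (b), (13) shows that any fixed positive value requires time $\Omega(hsK/m)$.

Under the assumption of Theorem 2 below, no polynomial-time extension of the method of [Patten *et al.*, 2013] can therefore be within constant factors of optimal in both information and mission time for all coverage objectives.

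## 6 Results

We apply the reduction to search and to field estimation, and then treat translation-invariant objectives.

### 6.1 Search

**Theorem 2** (Hardness in the Plane)**.** *Fix $m\ge1$ and $0<\varepsilon<1$. Unless NP has bounded-error randomised quasi-polynomial-time algorithms, no randomised quasi-polynomial-time algorithm achieves either of the following on instances with $N$ sites in the Euclidean plane and $N^3$ sets:*

*(i) an $(\alpha,\rho)$ guarantee for coverage objectives and $m$ robots with $\rho/\alpha\le(\ln N)^{1-\varepsilon}$;*

*(ii) approximation ratio $(\ln N)^{2-\varepsilon}$ for group TSP or for group Steiner tree.*

*Under the randomised Exponential Time Hypothesis, these bounds can be replaced by any functions that are $o(\ln N/(\ln\ln N)^2)$ and $o(\ln^2N/(\ln\ln N)^2)$, respectively.*

*Proof.* For (i), run the planner on the output of Alg. 1 with $K=B^h$ and $L=2/m$. Accept the formula if the returned plan violates (13), where $D$ is the larger of 1 and its total length. An unsatisfiable formula is accepted with probability at most $e^{-N}$. For a satisfiable formula, with probability at least $2/3$ the plan has $F(S)\ge\alpha$ and $D\le2\rho$. It then violates (13) whenever $\rho/\alpha<h/202$.

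For (ii), take $m=1$. A satisfiable formula gives both a tour and a tree of length at most 4 that meet every set. Any tour or tree of length at most $(h\ln N)/400$ can be traversed by a path of length at most $D=(h\ln N)/200$. By (12), we have $1\le D\le h^4$ for large $n$. For an unsatisfiable formula, (6) then gives

$$F(S)\le1-N^{-1/2}+N^{-1}<1,$$

so some set is missed. Any ratio below $(h\ln N)/1600$ thus distinguishes the two cases with bounded error.

Substituting (14) or (15) completes the proof. □

### 6.2 Estimating a spatial phenomenon

Now let the sites carry a Gaussian field, and let each observation add independent Gaussian noise of variance 1. The objective is the mutual information between the field and the observations.

**Theorem 3** (Gaussian Fields)**.** *Fix $m\ge1$ and $0<\varepsilon<1$. Suppose that the covariance matrix is part of the input and that the planner must respect $|S|\le K$. Unless NP has bounded-error randomised quasi-polynomial-time algorithms, there is no quasi-polynomial-time $(\alpha,\rho)$-planner with $\rho/\alpha\le(\ln N')^{1-\varepsilon}$ on instances with $N'$ planar sites.*

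*Proof.* Start from the output of Alg. 1, and let $X_1,\dots,X_g$ be independent standard normal variables. For each $i$ and each $x\in A_i$, create a distinct new site within distance $1/(2mNg)$ of $x$, at which the field equals $X_i$. Only the new sites are available, so $N^3\le N'\le N^4$. Set $K=g$ and $L=3/m$.

Observing each $X_i$ exactly $t_i$ times yields information $\frac12\sum_i\ln(1+t_i)$. If the formula is satisfiable, detours of total length at most $1/m$ turn the plan of Theorem 1(a) into one that observes every $X_i$ once. Hence $\mathrm{OPT}\ge(g/2)\ln2$.

Suppose that the formula is unsatisfiable and (13) holds. A plan of total length $D$ can be extended to visit the corresponding original sites at extra length at most 1. It therefore observes a fraction $p\le\bar p:=101(D+1)/h$ of the variables. Use concavity, the bound $\sum_i t_i\le g$, and the fact that $p\ln(1+1/p)$ is increasing. The information is at most

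$$\frac g2\,p\ln(1+1/p)\le\frac g2\,\bar p\ln(1+h). \tag{16}$$

For a satisfiable formula, a successful planner has $D+1\le4\rho$. It violates (16) whenever $\rho/\alpha<h\ln2/(404\ln(1+h))$. The result follows from (14). □

### 6.3 Stationary objectives

Let the sites be the $N=K^2$ points of $[0,1)^2$ whose coordinates are multiples of $1/K$. An objective is *stationary* if it is unchanged by every grid translation modulo 1. In particular, it is unchanged by ordinary grid translations that keep the observations on the sites. The planner now learns about $F$ only by evaluating it on sets of its choice, and its other computation is unrestricted.

**Theorem 4** (Unconditional Lower Bound)**.** *Fix integers $m,\kappa\ge1$. For every sufficiently large $h$, there is an integer $K$ with $h=\Theta(\log K/\log\log K)$ and a distribution on stationary objectives with values in $[0,1]$ such that:*

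*(a) each objective admits an equitable plan with $K$ observations, travel at most $2/m$ and value $1-O(1/h)$;*

*(b) for any randomised adaptive algorithm making at most $\exp((\ln K)^\kappa)$ evaluations, the returned plan satisfies $F(S)\le64\max\{1,D\}/h$ with probability $1-o(1)$, where $D$ is its total length.*

*Consequently, an $(\alpha,\rho)$-planner with this evaluation budget has $\rho/\alpha=\Omega(\log N/\log\log N)$ on these grids.*

*Proof.* Set

$$\eta=h^{-2},\quad p=h^2,\quad r=h^{14},\quad w=rh,\quad q=mh^{\kappa+30},\quad B=qw,\quad K=B^h,$$

and let $\theta=2p^2/r=2\eta^5$. Then $\ln K=\Theta(h\log h)$, as required. Choose independent uniform values $\sigma_k\in\{0,\dots,r-1\}$ for $k\in\mathbb Z_q$, and put $\sigma(c)=\sigma_{\lfloor c/w\rfloor}$.

*Hidden classes.* For $0\le\ell<q/p$ and $u\in\mathbb Z_B$, define a *class* of children

$$C_{\ell,u}=\bigl\{(c,\ \sigma_{\lfloor c/w\rfloor-d}+u):c\in\mathbb Z_B,\ \ell p\le d<(\ell+1)p\bigr\}\subseteq\mathbb Z_B^2.$$

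We claim that, with probability $1-o(1)$, any two differently indexed classes satisfy

$$|C\cap C'|\le\theta B. \tag{17}$$

For $(d,u)\ne(d',u')$, count the indices $k$ with $\sigma_{k-d}+u=\sigma_{k-d'}+u'$. This count is zero if $d=d'$. Otherwise its mean is at most $q/r$, and changing one $\sigma_k$ changes it by at most 2. By McDiarmid's inequality, it exceeds $2q/r$ with probability at most $e^{-q/(2r^2)}$.

There are at most $B^3$ choices of $(d,d',u-u')$. With probability $1-o(1)$ all counts are thus at most $2q/r$, which gives $|C\cap C'|\le p^2w\cdot2q/r=\theta B$. Our distribution is conditioned on (17).

*A combining function.* For $x\in[0,1]^{\mathbb Z_B^2}$, write $|x|_C=B^{-1}\sum_{i\in C}x_i$. Write $|x|$ for the same expression summed over all children.

Take a smooth function $\chi:\mathbb R\to[0,1]$ that is 0 on $(-\infty,\eta]$ and 1 on $[2\eta,\infty)$, with $|\chi'|=O(\eta^{-1})$ and $|\chi''|=O(\eta^{-2})$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=2\chi(t-\eta)$. Put

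$$R(x)=\sum_C\psi(|x|_C)-\sum_{C\ne C'}\chi(|x|_C)\,\chi(|x|_{C'})\,|x|_{C\cap C'}^2,$$

$$G(x)=|x|-\frac{|x|^2}8+\frac{1-\eta}8R(x), \tag{18}$$

where the second sum in $R$ is over ordered pairs. The first sum rewards concentration on a class, and the second compensates for overlaps between classes.

Suppose that $|x|\le2$. Fewer than $4/\eta$ classes have $|x|_C\ge\eta$, since otherwise inclusion–exclusion and (17) would give $|x|\ge4-8\theta/\eta^2>2$. Only these classes contribute to $R$ or its derivatives.

Fix coordinates $i,i'$, possibly equal. Let $k$ be the number of classes that contain both and have $\chi(|x|_C)=1$. The contributions to $B^2\partial_i\partial_{i'}R$ are bounded as follows.

- The first sum contributes at most $2k$, because $\psi''(t)>0$ implies $\chi(t)=1$.
- The terms in which both derivatives fall on $|x|_{C\cap C'}^2$ contribute at most $-2k(k-1)$.
- The remaining $O(\eta^{-2})$ terms each have size $O(\theta/\eta)$, because $|x|_{C\cap C'}\le\theta$.

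Since $2k-2k(k-1)\le2$, the total is at most $2+O(\eta^2)\le2+2\eta$. It follows from (18) that $\partial_i\partial_{i'}G\le0$. The same counting gives

$$B\,\partial_iG\ge1-|x|/4-O(\theta/\eta^2)>0.$$

It also gives $G\ge3/2-O(\theta^2/\eta^2)>1$ when $|x|=2$.

Define $H=\min\{G,1\}$ for $|x|\le2$, and $H=1$ elsewhere. This function is Lipschitz and nondecreasing, with $H(0)=0$. Its right derivative in a direction $y\ge0$ is $y\cdot\nabla G$ where $H<1$, and is zero elsewhere. This derivative is nonincreasing in the base point. Integrating it gives, within the cube,

$$H(x+y)-H(x)\ge H(x'+y)-H(x')\qquad(x\le x',\ y\ge0). \tag{19}$$

Define $H_0$ in the same way with $R=0$, so that $H_0$ does not depend on $\sigma$. Then

$$H(x)=H_0(x)\quad\text{if }|x|\ge2\text{, or if }|x|_C\le\eta\text{ for every class }C. \tag{20}$$

Now let $x$ be supported on one class, with $|x|\le1$. Every other class $C'$ has $|x|_{C'}\le\theta\le\eta$, so $R(x)=\psi(|x|)$. Since $\psi(t)\ge\max\{t-3\eta,0\}^2\ge t^2-6\eta t$ for $t\ge0$, we obtain

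$$H(x)\ge(1-\eta)|x|. \tag{21}$$

*The objective.* For a square $z$ of depth $h$, let $f_z(S)$ be 1 if $S$ meets $z$ and 0 otherwise. For a larger square, let $f_z(S)$ be $H$ applied to the vector of its children's values.

Each $f_z$ is monotone and submodular, by induction. Indeed, adding a site to a larger set adds a smaller nonnegative increment to a larger vector of child values, so monotonicity and (19) apply. Define

$$F(S)=\mathbb E_\tau\,f_{\rm root}\bigl((S+\tau)\bmod1\bigr),$$

where $\tau$ is a uniform grid translation. This is a stationary objective. Define $F_0$ in the same way from $H_0$.

*Proof of (a).* By Lemma 2, it suffices to bound $F(Z_\sigma)$. Let $\beta_j(X)=\lfloor B^jX/w\rfloor\bmod q$, the block that contains the $j$th base-$B$ digit of $X$. For $\tau=(T,T')$, let $u_j$ be the $j$th digit of $T'$. Call $\tau$ *good* if

$$\beta_j(T)\not\equiv-1\pmod p\quad\text{and}\quad u_j\le B-r\qquad(1\le j\le h).$$

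A translation is good with probability at least $1-h/p-hr/B$.

Fix a good $\tau$ and a point $(X,Y)\in Z_\sigma$. Adding $T'$ to $Y$ causes no carries, so the $j$th row index of the translated point is $\sigma_{\beta_j(X)}+u_j$. Moreover, $\beta_j(X+T)-\beta_j(X)$ equals $\beta_j(T)$ or $\beta_j(T)+1$ modulo $q$. Hence, in every square of depth $j-1$, all occupied children belong to the single class $C_{\lfloor\beta_j(T)/p\rfloor,u_j}$.

Let $Z'=(Z_\sigma+\tau)\bmod1$. A square $z$ of depth $j$ contains at most $B^{h-j}$ points of $Z'$. Induction from the leaves, using monotonicity and (21), gives

$$f_z(Z')\ge(1-\eta)^{h-j}\,\frac{|Z'\cap z|}{B^{h-j}}.$$

Thus $F(Z_\sigma)\ge(1-\eta)^h(1-h/p-hr/B)=1-O(1/h)$.

*Proof of (b).* We first bound $F_0$. For $0\le\lambda\le1$,

$$H_0(x)\le(1-\lambda)|x|+2\lambda^2.$$

For $|x|\le2$ this follows from $\lambda t-t^2/8\le2\lambda^2$. Beyond that range, $H_0$ is constant and the right side is nondecreasing.

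Take a plan of total length at most $D$, with $D\ge1$, and fix a translation. Let $V_j$ be $B^{-j}$ times the sum of the depth-$j$ values computed with $H_0$. Unoccupied squares have value zero, so Lemma 1 gives

$$V_j\le(1-\lambda_j)V_{j+1}+16D\lambda_j^2.$$

Multiply by $\omega_j$ and sum over $j<h$. By (5), $V_0\le64D/h$. Averaging over translations gives

$$F_0(S)\le64D/h. \tag{22}$$

It remains to show that the algorithm cannot distinguish $F$ from $F_0$. Fix any set $S$. Evaluating $F_0(S)$ involves at most $K^4$ vectors $x$ of child values, none of which depends on $\sigma$. For one of them with $|x|<2$, and for any class,

$$|x|_{C_{\ell,u}}\le\sum_{k\in\mathbb Z_q}\ \frac1B\sum_{d=\ell p}^{(\ell+1)p-1}\ \sum_{c:\,\lfloor c/w\rfloor\equiv k+d}x_{(c,\,\sigma_k+u)}.$$

Before conditioning on (17), the $q$ outer terms are independent and lie in $[0,p/q]$. Their sum has mean at most $2p/r\le\eta/2$. By Hoeffding's inequality, it exceeds $\eta$ with probability at most

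$$\exp\bigl(-\eta^2q/(2p^2)\bigr)\le\exp(-h^{\kappa+22}/2).$$

There are at most $K^2$ classes. By (20) and induction from the leaves, $F(S)=F_0(S)$ except with probability at most $K^6\exp(-h^{\kappa+22}/2)$. Conditioning on (17) multiplies this bound by at most $1+o(1)$.

Fix the algorithm's random choices and run it on $F_0$. Its queries and its output form a fixed list of at most $1+\exp(h^{\kappa+1})$ sets. With probability $1-o(1)$, the functions $F$ and $F_0$ agree on all of them. The algorithm then returns the same plan on $F$, and (22) applies. This proves (b).

Finally, with $L=2/m$, parts (a) and (b) give $\alpha(1-O(1/h))\le128\rho/h$. □

When only travel is budgeted, this order matches the quasi-polynomial algorithms cited in Section 2.

## 7 Conclusion

Unless NP has randomised quasi-polynomial-time algorithms, an obstacle-free planar workspace does not improve the exponent of the logarithm in the approximation ratio for submodular orienteering, group TSP or group Steiner tree. For planners limited to quasi-polynomially many evaluations, a nearly logarithmic loss is unconditional and persists under translation invariance. The loss for teams occurs even when equal strips support a fast and nearly fully informative plan.

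The hard objectives have redundancy between distant sites at many scales. Our results do not cover disc-shaped sensor footprints or a fixed smooth covariance kernel, and constant-factor guarantees must exploit some such property of the sensing model. Factors of $\log\log N$ remain between our bounds and the best polynomial-time algorithms. It is also open whether a bound like Theorem 4 holds for stationary Gaussian fields.
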